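# Which Ways of Deploying an Action Chunk Preserve the Demonstrator's Feedback?

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that predicts $k$ actions at once holds $k$ proposals for the current action, one from each of the last $k$ observations. It can be deployed by playing whole chunks, by fixing one delay, or by averaging or sampling over delays. We ask which of these rules preserve a demonstrator's ability to correct errors when the predictions are nearly perfect.

For averaging we give an exact answer. Delay weights $w$ keep small prediction errors from compounding, for all smooth 1-Lipschitz dynamics and smooth contracting demonstrators, if and only if $\sum_d w_d\sin((d+\tfrac12)\theta)\ge0$ on $[0,\pi]$. Otherwise the error can grow exponentially in the horizon. A single positive delay corresponds to a Dirichlet kernel and fails. Uniform weights correspond to the Fejér kernel and pass, and they uniquely maximize the mean delay among weights that pass.

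Under delta control we also prove horizon-free bounds for randomized delay ensembles, including one that uses only the prediction error on the demonstration. Finally, we construct a policy whose $k$ delayed members agree on the demonstration and all diverge exponentially, while their ensemble is stable. Ensembling over delays therefore has a benefit that validation error cannot detect.

## 1 Introduction

Most current robot policies trained by behavioral cloning output a chunk of $k$ future actions from each observation [2, 3]. Lazzati et al. [1] point out that such a policy contains $k$ *delayed policies*, the $d$th of which predicts $a_t$ from the observation at time $t-d$. They compare ordinary action chunking (AC) with three other ways to run the same network:

1. **A single delay:** always use the observation from $d$ steps ago.
2. **A temporal ensemble (TE):** average the proposals of all delays.
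3. **A randomized delay ensemble (RDE):** draw a fresh delay at every step.

In their experiments a single delay falls short of chunking on the harder tasks, and RDE closes most of the gap. Their explanation is statistical: an ensemble predicts better than its members. Their theory does not separate the rules, since it gives chunking and a single delay the same worst-case bound, $O((k+1)^{H/k}\epsilon)$ at horizon $H$.

We consider a question that remains when prediction is no longer the difficulty. A demonstrator who is knocked off course steers back, and a well-trained chunk contains that correction, spread over its $k$ entries. Chunking plays the entire correction. The other rules splice together pieces of different corrections. *Does the spliced policy still steer back?*

The answer depends on the distribution of the delay $D$. A temporal ensemble steers back for every smooth contracting demonstrator exactly when $j\mapsto\mathbb P(D\ge|j|)$ is a positive definite sequence (Theorem 1). Every nonincreasing choice of weights has this property, and no single positive delay does. Under delta control, suitable temporal and randomized ensembles match the compounding error of chunking up to a constant (Theorems 2 and 3). They can do so even when every one of their members is unstable (Theorem 5).

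**Organization.** Section 2 reviews related work and Section 3 fixes the setting. Section 4 gives the exact criterion. Section 5 gives bounds under delta control, and Section 6 separates an ensemble from its members. Section 7 discusses limitations and open questions. The proofs are in Appendices A–C.

## 2 Related Work

**Action chunking and compounding error.** Chunking in its present form comes from ACT [2] and Diffusion Policy [3], and temporal ensembling from ACT. Simchowitz et al. [4] show that imitation error can compound exponentially even in stable systems. The closest positive result is that of Zhang et al. [5]: sufficiently long chunks give horizon-free error when the dynamics are open-loop exponentially stable and the policy stabilizes its own model of them. That theorem concerns playing whole chunks, and its hypothesis excludes delta control, $s_{t+1}=s_t+a_t$. Goyal [6] finds that open-loop contraction is rare in manipulation benchmarks. The bounds of [1] include delta control, but are exponential in $H/k$. To our knowledge, ours are the first horizon-free imitation bounds for either ensemble without open-loop stability.

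Other recent work studies context length [7], action parameterization [8], robust aggregation of overlapping chunks [9], and the alignment of relative-action chunks [10].

**Feedback with delays.** For linear systems, a perfectly trained delayed policy is the *pseudo-predictor feedback* of Zhou [11], which has discrete-time [12] and multiple-delay [13] versions. Those papers take the delays as given, reduce stability to that of an auxiliary delay system, and design a suitable gain. In particular, it is known that exact closed-loop prediction does not guarantee stability. In imitation the roles are reversed: the gain belongs to the demonstrator, and we choose the delay distribution. We characterize the distributions that work for all contracting demonstrators at once. The general principle that spreading out a delay can stabilize a loop also appears in mathematical biology [14].

**Techniques.** Turning a frequency condition into a quadratic energy is classical. It underlies Dahlquist's equivalence of A-stability and G-stability [15] and the theory of Volterra equations with positive definite kernels [16]. Our use of monotone weights for nonlinear maps is in the spirit of Zames–Falb multipliers [17], and the change of variables in Theorem 3 resembles Artstein's reduction [18]. Corollary 1 rests on a discrete form of Pólya's convexity criterion and on an inequality of Fejér [19].

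## 3 Preliminaries

States and actions lie in Euclidean spaces with norm $|\cdot|$, and $s_{t+1}=P(s_t,a_t)$. *Delta control* means $P(s,a)=s+a$. The demonstration is $(s_t^*,a_t^*)_{t\ge0}$. The learner starts at $s_0=s_0^*$, and its deviation is $y_t=s_t-s_t^*$. We set $y_t=0$ for $t<0$.

For a 1-Lipschitz reward, the loss in return is at most $\sum_t\mathbb E|y_t|$. In our lower bounds $s_t^*=0$, so equality holds for the reward $1-|s|$. We call a bound on the per-step deviation *horizon-free* if it does not depend on $H$.

**Deployment rules.** On observing $s$ at time $u$, a chunk policy proposes the action $\hat a_{u,d}(s)$ for time $u+d$, where $0\le d<k$. The proposal of delay $d$ at time $t$ is
$$a_t^d=\hat a_{t-d',d'}(s_{t-d'}),\qquad d'=\min(d,t).$$
Thus, as in [1], a delayed policy begins by playing the first chunk. Let $w=(w_0,\dots,w_{k-1})$ be a probability vector.

- AC plays $a_t^{\,t\bmod k}$.
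- TE$(w)$ plays $\sum_dw_da_t^d$.
- RDE$(w)$ plays $a_t^{D_t}$, with $D_t\sim w$ drawn independently.

A single delay is the case where $w$ is a point mass, and delay $0$ is the Markovian policy. The ensembles of [1] use uniform $w$.

**Assumptions.** Each result says which of the following it uses. The first is taken from [1].

*Assumption 1.* $P$ is 1-Lipschitz in the state and in the action.

*Assumption 2 (the demonstrator corrects errors).* The demonstrator plays $\pi_t(s)$, and each closed-loop map $F_t(s)=P(s,\pi_t(s))$ is $\rho$-Lipschitz with $\rho<1$. We call $\tau=1/(1-\rho)$ the recovery time.

*Assumption 3 (smoothness).* $P$ and $\pi_t$ have bounded, Lipschitz derivatives, uniformly in $t$.

Under delta control, every stable time-invariant linear demonstrator satisfies all three for a suitable inner product.

**Accuracy.** Let $F_{u,d}=F_{u+d-1}\circ\dots\circ F_u$, with $F_{u,0}$ the identity. A chunk policy is *$\epsilon$-accurate* if
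$$|\hat a_{u,d}(s)-\pi_{u+d}(F_{u,d}(s))|\le\epsilon\qquad\text{for all }u,d,s.$$
This strong requirement isolates the effect of the deployment rule. Section 5.2 drops it.

**The chunking baseline.** Since $\rho^j\le(1+j/\tau)^{-1}$, we have
$$1-\rho^j\ge \frac{j}{k+\tau}\qquad(0\le j\le k).\tag{1}$$
Under Assumptions 1 and 2, AC with an $\epsilon$-accurate policy satisfies $|y_{ik+j}|\le\rho^j|y_{ik}|+j\epsilon$ for $0\le j\le k$. By (1), $|y_{ik}|\le(k+\tau)\epsilon$, and so
$$\sup_t|y_t|\le(2k+\tau)\epsilon.\tag{2}$$
This order is tight. Under delta control with $F_t(s)=\rho s$ and a constant action bias $\epsilon$, the deviation $y_{ik}$ tends to $k\epsilon/(1-\rho^k)\ge\max(k,\tau)\epsilon$.

## 4 Which Delay Distributions Preserve Feedback?

By (2), chunking always preserves the demonstrator's feedback. A single delay need not.

> **Example: A demonstrator who spirals into the goal.** Take delta control on $\mathbb R^2=\mathbb C$, with $s_0=0$ and $\pi(s)=(m-1)s$ for $m=(1+i)/2$. Each step turns the offset by $45^\circ$ and shrinks it by $\sqrt2$. The policy $\hat a_{u,d}(s)=(m-1)m^ds+\epsilon$ is $\epsilon$-accurate. Since $(m-1)m^5=1/8$, deploying it with delay 5 gives
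> $$s_{t+1}=s_t+\tfrac18s_{t-5}+\epsilon,$$
> which diverges at about 8% per step. This entry of the chunk is a correction only if the five earlier entries have been played. Under uniform weights, by contrast, the gains add up to $-(1-m^k)/k$, whose real part is negative.

For $D\sim w$, let $T_j=\mathbb P(D\ge j)$ and define the *delay kernel*
$$K_w(\theta)=1+2\sum_{j=1}^{k-1}T_j\cos j\theta=\sum_{d=0}^{k-1}w_d\,\frac{\sin((d+\frac12)\theta)}{\sin(\theta/2)}.$$
Call $w$ *admissible* if $K_w\ge0$ everywhere, that is, if $(T_{|j|})_{j\in\mathbb Z}$ is positive definite. For admissible $w$, put
$$g_w=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log K_w(\theta)\,d\theta\Big).$$
Lemma 1 shows that $g_w\in(0,1]$.

**Theorem 1.**

**(a)** *Let $w$ be admissible and let Assumptions 1–3 hold. There is $\epsilon_0>0$ such that, for every $\epsilon$-accurate policy with $\epsilon\le\epsilon_0$, TE$(w)$ satisfies*
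$$\sup_t|y_t|\le 8\,g_w^{-3/2}\,\tau^2\epsilon.$$
*If $P$ and the $\pi_t$ are affine, no restriction on $\epsilon$ is needed.*

**(b)** *Let $w$ be inadmissible. There are $\lambda>1$ and a time-invariant linear demonstrator for delta control on $\mathbb R^2$, satisfying Assumptions 1–3, with the following property. For every $\epsilon>0$ there is an $\epsilon$-accurate policy for which both TE$(w)$ and RDE$(w)$ satisfy*
$$\max_{t\le H}\mathbb E|y_t|\ge\frac{\lambda^H\epsilon}{8k}\qquad\text{for all }H\ge1.$$

To see where the kernel comes from, note that each past observation yields a forecast of the present state. We measure the disagreement among these forecasts by a Toeplitz form with entries $T_{|i-j|}$. The form splits into two parts, one acted on by the open-loop dynamics and the other by the demonstrator's closed loop. Admissibility makes both parts nonnegative, and then neither map can increase them. Appendix A gives the proof.

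**Corollary 1.**

1. *If $w_0\ge w_1\ge\dots\ge w_{k-1}$, then $w$ is admissible.*
2. *If $w_0=0$, then $w$ is inadmissible. This includes every single delay $d\ge1$.*
3. *If $w$ is admissible, then $\mathbb E D\le(k-1)/2$, with equality only for uniform $w$.*

Part 3 singles out the ensembles of [1]. Old observations are useful in their experiments, and uniform weights use the oldest observations, on average, that admissibility allows. Their mean delay, $(k-1)/2$, is exactly that of chunking.

Any monotone tilt toward older predictions is therefore inadmissible, including the exponential weights described in [2]. ACT itself commands absolute positions, where this obstruction is absent. If $P(s,a)=a$, then $|y_{t+1}|\le\rho\max_{u\le t}|y_u|+\epsilon$ for every $w$.

> **Takeaway 1: Accurate predictions do not make a deployment rule stable.** A temporal ensemble preserves the feedback of every smooth contracting demonstrator exactly when its delay kernel is nonnegative. Single positive delays fail this test, and uniform weights lie on its boundary.

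## 5 Ensembles of Delays Match Action Chunking under Delta Control

Theorem 1(a) is local and covers only averaging. Under delta control we can remove both restrictions.

### 5.1 Accurate Predictions

Sampling a delay injects noise proportional to the disagreement among the proposals. To control it, we ask that the demonstrator not overshoot.

*Assumption 4.* For all $t,s,s'$,
$$|F_t(s)-F_t(s')|^2+|\pi_t(s)-\pi_t(s')|^2\le\rho^2|s-s'|^2.$$

For example, this holds with $\rho^2=1-2\mu(1-\mu)$ if $\pi_t=-\nabla\varphi_t$ and $\mu I\preceq\nabla^2\varphi_t\preceq(1-\mu)I$ for some $\mu>0$.

**Theorem 2.** *Assume delta control, Assumption 2, an $\epsilon$-accurate policy and nonincreasing $w$. For RDE$(w)$, also assume Assumption 4. Then TE$(w)$ and RDE$(w)$ satisfy*
$$\sup_t\big(\mathbb E|y_t|^2\big)^{1/2}\le4k^{3/2}\tau^2\epsilon.$$
*For the tapered weights $w_d=\frac{2(k-d)}{k(k+1)}$, the bound improves to $6(k+\tau)\epsilon$.*

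No smoothness is needed, and $\epsilon$ is arbitrary. By (2), tapered weights match the worst-case error of chunking up to an absolute constant, for every chunk length and recovery time.

### 5.2 Errors Measured Only on the Demonstration

We now drop $\epsilon$-accuracy and all assumptions on the demonstrator. Fix any demonstration under delta control. By conditioning, this covers random and non-Markovian demonstrators.

We assume instead that plans made from a displaced state return toward the plan made from the demonstrated state. This is the analogue of the stability hypothesis on the learner in [5]. Write $\hat s_{u,d}(s)=s+\sum_{j<d}\hat a_{u,j}(s)$ for the planned position after $d$ steps.

*Assumption 5.* For all $u$, $s$ and $1\le d\le k$,
$$|\hat s_{u,d}(s)-\hat s_{u,d}(s_u^*)|\le L_d|s-s_u^*|,\qquad \sum_{j<k}|\hat a_{u,j}(s)-\hat a_{u,j}(s_u^*)|^2\le\Lambda^2|s-s_u^*|^2.$$

Set
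$$\kappa=L_k+\frac2k\sum_{d=1}^{k-1}L_d,\qquad \kappa'=\kappa+\Lambda\sqrt{\frac{k}{2k-1}}.$$
If $L_d\le C\rho^d$, then $\kappa\le3C\tau/k$, which is small for long chunks.

The error of delay $d$ on the demonstration is $e_{t,d}=\hat a_{t-d',d'}(s^*_{t-d'})-a_t^*$. Let $\bar e_t=\frac1k\sum_de_{t,d}$, and define
$$\epsilon_{\rm ens}^2=\frac1H\sum_{t<H}|\bar e_t|^2,\qquad \epsilon_{\rm dis}^2=\frac1{Hk}\sum_{t<H}\sum_{d<k}|e_{t,d}-\bar e_t|^2,\qquad \|y\|^2=\frac1H\sum_{t=1}^H\mathbb E|y_t|^2.$$
Here $\epsilon_{\rm ens}^2$ is the validation error of the temporal ensemble, and $\epsilon_{\rm dis}^2$ is the disagreement among its members. Their sum is the members' average validation error [20].

**Theorem 3.** *Assume delta control and Assumption 5, and let $w$ be uniform. For every $H$,*
$$\text{TE: }\ \|y\|\le\frac{k\,\epsilon_{\rm ens}}{1-\kappa}\ \text{ if }\kappa<1,\qquad\quad \text{RDE: }\ \|y\|\le\frac{k\,\epsilon_{\rm ens}+\sqrt k\,\epsilon_{\rm dis}}{1-\kappa'}\ \text{ if }\kappa'<1.$$

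RDE never computes an average, yet its leading term is the error of the averaged prediction. The dynamics do the averaging, and disagreement between members costs a factor $\sqrt k$ less. For RDE under delta control, this proves a form of the averaging through interaction that [1] conjectures for chunking.

The factor $k$ is exact. For $s_t^*=0$, take $\hat a_{u,0}(s)=-s+\epsilon$ and let every other entry equal $\epsilon$. Then $\kappa=0$ and TE has $y_t\to k\epsilon$. The theorem also covers the spiral example with $k=20$, where $\kappa<0.25$ and $\kappa'<0.97$.

For long chunks, the condition for RDE approaches $\Lambda<\sqrt2$. This threshold is sharp.

**Proposition 4.** *For every $\Lambda>\sqrt2$ and all sufficiently large $k$, there is a scalar affine policy satisfying Assumption 5 with this $\Lambda$ and with $\kappa\le2\Lambda/k$, whose errors $e_{t,d}$ all equal $\epsilon>0$, and for which uniform RDE has $\limsup_t(\mathbb E y_t^2)^{1/t}>1$.*

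> **Takeaway 2: Ensembles of delays can have horizon-free error without open-loop stability.** Under delta control, uniform averaging needs only that plans recover well within one chunk. Sampling also needs the corrections not to be too abrupt.

## 6 An Ensemble Can Be Stable When All of Its Members Are Unstable

If ensembling helped only by lowering validation error, it would be useless when all members agree on the demonstration. In fact it can still improve the error by a factor exponential in the horizon.

**Theorem 5.** *For every $k\ge20$ and $\epsilon>0$, there are a demonstration and a chunk policy for delta control on $\mathbb R^2$ such that:*

1. *Every entry of the chunk is 1-Lipschitz in the state, and all errors $e_{t,d}$ equal one vector of norm $\epsilon$.*
2. *Every single delay $d\in\{0,\dots,k-1\}$, including the Markovian policy, has*
$$|y_H|\ge\frac{\epsilon}{\sqrt2}\Big(1+\frac{\sqrt k}{20}\Big)^{\lfloor(H-1)/(2k)\rfloor}\qquad\text{for all }H\ge1.$$
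3. *AC, uniform TE and uniform RDE all have $\|y\|\le10k\epsilon$ for all $H$.*

This instance meets the Lipschitz and error hypotheses of [1, Theorem 2]. For large $k$ and $H/k$, the growth in part 2 is $k^{\Omega(H/k)}$, which matches that theorem's bound up to a constant in the exponent. So chunking and delays share a worst-case bound, but on one instance every delay can be near that bound while chunking and both ensembles are horizon-free.

> **Takeaway 3: Ensembling over delays has a benefit that validation error cannot see.** Each member carries one piece of a correction, and the ensemble reassembles the pieces.

## 7 Conclusion

The choice of deployment rule decides whether the feedback learned by a chunk policy reaches the robot. For temporal ensembles, nonnegativity of one trigonometric polynomial is necessary and sufficient in the worst case. Under delta control, suitable temporal and randomized ensembles are as stable as chunking, even when no single delay is. Several questions remain.

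**Do trained policies behave this way?** We ran no experiments. Our upper bounds need predicted chunks that contain corrections, and Goyal [6] finds that current policies often do not contract injected errors. Our results also do not explain why TE is far worse than RDE on Tool Hang in [1]. The constants $L_d$ and $\Lambda$ can be estimated by perturbing the input state, so the mechanism is testable.

**Latency.** Inference latency forces $w_0=0$, which is inadmissible. This is a worst-case statement, and the real-robot ensemble of [1] works well with one step of latency. Which restricted classes of demonstrators tolerate a given latency?

**Exact criteria beyond Theorem 1.** For nonsmooth contracting demonstrators under delta control, admissibility is necessary for TE and monotonicity is sufficient. We have not determined the exact class of weights there, or for RDE.

## References

[1] F. Lazzati, K. Stachowicz, W. Chen, A. M. Metelli, A. Wagenmaker, S. Levine. Why does action chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547, 2026.

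[2] T. Z. Zhao, V. Kumar, S. Levine, C. Finn. Learning fine-grained bimanual manipulation with low-cost hardware. arXiv:2304.13705, 2023.

[3] C. Chi et al. Diffusion policy: Visuomotor policy learning via action diffusion. *Robotics: Science and Systems*, 2023.

[4] M. Simchowitz, D. Pfrommer, A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722, 2025.

[5] T. T. Zhang, D. Pfrommer, C. Pan, N. Matni, M. Simchowitz. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061, 2025.

[6] A. Goyal. Measuring the stability assumption behind action chunking. arXiv:2610.01626, 2026.

[7] M. Zeng et al. Revisiting open-loop execution in robotics: Toward reactive, higher-performing policies. arXiv:2608.15938, 2026.

[8] Y. Feng et al. Demystifying action space design for robotic manipulation policies. arXiv:2602.23408, 2026.

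[9] Y. Jiang. Median temporal ensembling: Training-free robust aggregation for action-chunked visuomotor policies. arXiv:2609.27167, 2026.

[10] A. Yu et al. Real-time action chunking for relative-action robot policies. arXiv:2612.44153.

[11] B. Zhou. Pseudo-predictor feedback stabilization of linear systems with time-varying input delays. *Automatica* 50, 2014.

[12] B. Zhou, X. Yang, J. Lam. Pseudo-predictor feedback control of discrete-time linear systems with a single input delay. *Int. J. Robust Nonlinear Control* 26, 2016.

[13] B. Zhou, S. Cong. Stabilisation and consensus of linear systems with multiple input delays by truncated pseudo-predictor feedback. *Int. J. Systems Science*, 2016.

[14] S. Bernard. Distributed delays stabilize negative feedback loops. arXiv:0910.4520, 2009.

[15] G. Dahlquist. G-stability is equivalent to A-stability. *BIT* 18, 1978.

[16] J. A. Nohel, D. F. Shea. Frequency domain methods for Volterra equations. *Adv. Math.* 22, 1976.

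[17] G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.

[18] Z. Artstein. Linear systems with delayed controls: A reduction. *IEEE Trans. Automat. Control* 27, 1982.

[19] L. Fejér. Über trigonometrische Polynome. *J. Reine Angew. Math.* 146, 1916.

[20] A. Krogh, J. Vedelsby. Neural network ensembles, cross validation, and active learning. *NeurIPS*, 1994.

## Appendix A: Nonnegative Delay Kernels Characterize Stable Ensembles

We use one external result, the Fejér–Riesz theorem [19]. It says that a nonzero, nonnegative cosine polynomial of degree less than $k$ equals $|b(e^{i\theta})|^2$, where $b(x)=\sum_{j<k}b_jx^j$ has real coefficients and no zeros in the open unit disc.

**Forecasts.** For $d\ge0$, let $p_t^d=F_{t-d',d'}(s_{t-d'})$ with $d'=\min(d,t)$. This is where the demonstrator would be now, had it taken over $d'$ steps ago. Maps act on sequences entrywise, and $(s,p)$ denotes the sequence $p$ with $s$ prepended. For an $\epsilon$-accurate policy,
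$$p_t^0=s_t,\qquad p_t^d=s_t^*\ \ (d\ge t),\qquad p_{t+1}=(s_{t+1},F_t(p_t)),\qquad |a_t^d-\pi_t(p_t^d)|\le\epsilon\ \ (d<k).$$

**The energy.** For an eventually constant sequence $p=(p^0,p^1,\dots)$, let $\delta^j=p^j-p^{j+1}$ and $\bar p=\sum_dw_dp^d$. Define
$$Q(p)=\sum_{i,j\ge0}T_{|i-j|}\langle\delta^i,\delta^j\rangle,\qquad R(p)=Q(p)-|p^0-\bar p|^2,$$
$$\operatorname{Var}(p)=\sum_dw_d|p^d-\bar p|^2=\sum_{i<j}w_iw_j|p^i-p^j|^2.$$
Since $p^0-p^d=\sum_{j<d}\delta^j$, we have $p^0-\bar p=\sum_jT_{j+1}\delta^j$. Prepending $s$ adds the new gap $s-p^0$, so
$$Q(s,p)=|s-p^0|^2+2\langle s-p^0,p^0-\bar p\rangle+Q(p)=|s-\bar p|^2+R(p).\tag{3}$$
In particular, $R(p)=Q(\bar p,p)$.

### A.1 Upper Bound for Admissible Weights

*Proof of Theorem 1(a).* Let $A_t$ and $B_t$ be the derivatives of $P$ in the state and the action at $(s_t^*,a_t^*)$. Let $J_t$ be the derivative of $\pi_t$ at $s_t^*$. Then $M_t=A_t+B_tJ_t$ is the derivative of $F_t$ at $s_t^*$. Assumptions 1 and 2 give $\|A_t\|_{\rm op}\le1$ and $\|M_t\|_{\rm op}\le\rho$.

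Define linearized forecasts by $q_0=(0,0,\dots)$ and $q_{t+1}=(y_{t+1},M_tq_t)$. Thus $q_t^0=y_t$ and $q_t^t=0$. Put $Y_t=\max_{u\le t}|y_u|$.

For $d<k$ we have $|p_t^d-s_t^*|\le Y_t$. Assumption 3 and Taylor's theorem give $p_t^d-s_t^*=q_t^d+O(Y_t^2)$, uniformly in $t$. Hence $\tilde a_t=\sum_dw_d\pi_t(p_t^d)$ satisfies
$$|\tilde a_t-a_t^*|=O(Y_t),\qquad \tilde a_t-a_t^*=J_t\bar q_t+O(Y_t^2).$$
The played action is within $\epsilon$ of $\tilde a_t$, and $P$ is 1-Lipschitz in the action. Expanding $P(s_t,\tilde a_t)$ gives
$$y_{t+1}=\tilde y_{t+1}+\xi_t,\qquad \tilde y_{t+1}=A_ty_t+(M_t-A_t)\bar q_t,\qquad|\xi_t|\le\epsilon+CY_t^2.$$
Here $C$ does not depend on $t$ or on the chunk policy, and $C=0$ in the affine case.

Now $\tilde y_{t+1}-M_t\bar q_t=A_t(q_t^0-\bar q_t)$. Lemma 1(i) therefore gives
$$|\tilde y_{t+1}-M_t\bar q_t|^2+R(M_tq_t)\le|q_t^0-\bar q_t|^2+\rho^2R(q_t).$$
Apply Lemma 2 to the sequences $q_u$ and maps $M_u$ up to time $t+1$. This yields $Y_{t+1}\le\Gamma(\epsilon+CY_t^2)$ with $\Gamma=4g_w^{-3/2}\tau^2$. If $4C\Gamma^2\epsilon\le1$, induction from $Y_0=0$ gives $Y_t\le2\Gamma\epsilon$ for all $t$. ∎

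**Lemma 1.**

(i) *If $w$ is admissible, then $0<g_w\le1$, $Q(p)\ge g_w|p^0-p^1|^2$, and $R(Mp)\le\|M\|_{\rm op}^2R(p)$ for every linear map $M$.*

(ii) *If $w$ is nonincreasing, put $w_k=0$ and $c_\ell=w_{\ell-1}-w_\ell\ge0$ for $1\le\ell\le k$. Then $Q(p)\ge\frac1k|p^0-p^1|^2$ and*
$$R(p)=\operatorname{Var}(p)+\sum_{\ell=1}^kc_\ell\sum_{a\ge0}|p^a-p^{a+\ell}|^2.\tag{4}$$

*Proof.* (i) Factor $K_w=|b|^2$ by Fejér–Riesz, and set $b_j=0$ outside $0\le j<k$. Comparing coefficients gives $T_{|i-j|}=\sum_nb_{n-i}b_{n-j}$. In particular $\sum_jb_j^2=1$. Jensen's formula gives $g_w=b_0^2\in(0,1]$. Moreover,
$$Q(p)=\sum_{n\ge0}\Big|\sum_{j=0}^nb_{n-j}\delta^j\Big|^2.$$
The term $n=0$ is $g_w|\delta^0|^2$. The same formula shows that $Q(Mp)\le\|M\|_{\rm op}^2Q(p)$. Applying this to the sequence $(\bar p,p)$ gives the claim for $R$.

(ii) We have $w_d=\sum_{\ell>d}c_\ell$, and hence $T_j=\sum_\ell c_\ell(\ell-j)_+$. Exactly $(\ell-|i-j|)_+$ intervals of $\ell$ consecutive integers contain both $i$ and $j$. Setting $\delta^j=0$ for $j<0$, we obtain
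$$Q(p)=\sum_\ell c_\ell\sum_{a\in\mathbb Z}\Big|\sum_{j=a}^{a+\ell-1}\delta^j\Big|^2.$$
The terms with $a=1-\ell$ contribute $w_0|\delta^0|^2$, and $w_0\ge1/k$. This proves the first claim.

The terms with $a<0$ contribute
$$\sum_\ell c_\ell\sum_{d<\ell}|p^0-p^d|^2=\sum_dw_d|p^0-p^d|^2=|p^0-\bar p|^2+\operatorname{Var}(p).$$
The terms with $a\ge0$ give the double sum in (4). ∎

**Lemma 2.** *Suppose $Q(p)\ge g|p^0-p^1|^2$ for all $p$, where $0<g\le1$. Let $p_0$ be a constant sequence. For $t<H$, let $p_{t+1}=(\tilde s_{t+1}+\xi_t,\,F_t(p_t))$, where $F_t$ is $\rho$-Lipschitz, $|\xi_t|\le\epsilon$, and*
$$\mathbb E\Big[\big|\tilde s_{t+1}-\overline{F_t(p_t)}\big|^2+R(F_t(p_t))\Big]\le\mathbb E\Big[|p_t^0-\bar p_t|^2+\rho^2R(p_t)\Big].\tag{5}$$
*Then $(\mathbb E|p_t^0-p_t^t|^2)^{1/2}\le4g^{-3/2}\tau^2\epsilon$ for all $t\le H$.*

*Proof.* By (3), $R(p)=Q(\bar p,p)\ge g|p^0-\bar p|^2$. Hence $R\ge0$ and $Q\le(1+1/g)R\le2R/g$. Since $1-\rho^2\ge1/\tau$, the right side of (5) satisfies
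$$\mathbb E\big[Q(p_t)-(1-\rho^2)R(p_t)\big]\le\Big(1-\frac g{2\tau}\Big)\mathbb EQ(p_t).$$
Let $E_t=(\mathbb EQ(p_t))^{1/2}$. Identity (3), hypothesis (5) and Minkowski's inequality give
$$E_{t+1}\le\Big(1-\frac g{4\tau}\Big)E_t+\epsilon.$$
As $E_0=0$, we get $E_t\le4\tau\epsilon/g$, and so $(\mathbb E|p_t^0-p_t^1|^2)^{1/2}\le4g^{-3/2}\tau\epsilon$.

Finally, $p_t^1=F_{t-1}(p_{t-1}^0)$ and $p_t^t=F_{t-1}(p_{t-1}^{t-1})$. Therefore
$$|p_t^0-p_t^t|\le|p_t^0-p_t^1|+\rho\,|p_{t-1}^0-p_{t-1}^{t-1}|.$$
Summing the geometric series contributes the remaining factor $\tau$. ∎

### A.2 Lower Bound for Inadmissible Weights

*Proof of Theorem 1(b).* Define the polynomials
$$W(x)=\sum_dw_dx^d,\qquad N(x)=\sum_{j\ge1}T_jx^j=\frac{x(1-W(x))}{1-x}.$$
Since $K_w(\theta)=1+2\operatorname{Re}N(e^{i\theta})$, some $\theta$ has $\operatorname{Re}N(e^{i\theta})<-\frac12$. As $N(0)=0$, there is a smallest $r_0\in(0,1)$ with $\operatorname{Re}N(r_0e^{i\theta})=-\frac12$.

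For $x=re^{i\theta}$ with $0<r<r_0$, put $m=N(x)/(1+N(x))$. Then $|m|<1$, because $\operatorname{Re}N(x)>-\frac12$. Also $|m|\to1$ as $r\uparrow r_0$. Fix $r$ with $r<|m|$, and let $z=m/x$ and $\lambda=|z|>1$.

Multiplying the identity $(1-m)N(x)=m$ by $(1-x)/x$ gives $(1-m)(1-W(x))=z-m$. Equivalently, $z-1+(1-m)W(m/z)=0$. So $1/z$ is a root of
$$\chi(u)=1-u+(1-m)\,u\,W(mu).$$
This polynomial has degree at most $k$, and the absolute values of its coefficients sum to at most 4.

Identify $\mathbb R^2$ with $\mathbb C$. Take $s_0=0$, $\pi(s)=(m-1)s$ and $\hat a_{u,d}(s)=(m-1)m^ds+\epsilon$. Then $s_t^*=0$, $\rho=|m|$, and the policy is $\epsilon$-accurate. Under either ensemble, $\mu_t=\mathbb Ey_t$ vanishes for $t\le0$ and obeys
$$\mu_{t+1}=\mu_t+(m-1)\sum_dw_dm^d\mu_{t-d}+\epsilon\qquad(t\ge0).$$
The increments $v_t=\mu_{t+1}-\mu_t$ thus satisfy $\chi(u)\sum_{t\ge0}v_tu^t=\epsilon$ as formal power series. Truncating the series gives
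$$\chi(u)\sum_{t<H}v_tu^t=\epsilon+\sum_{j=H}^{H+k-1}\gamma_ju^j,\qquad|\gamma_j|\le4\max_{t<H}|v_t|\le8\max_{t\le H}|\mu_t|.$$
At $u=1/z$ the left side vanishes, so $\epsilon\le8k\lambda^{-H}\max_{t\le H}|\mu_t|$. The claim follows from $\mathbb E|y_t|\ge|\mu_t|$. ∎

### A.3 Which Weights Are Admissible

*Proof of Corollary 1.*

1. From $T_j=\sum_\ell c_\ell(\ell-j)_+$ we get $K_w(\theta)=\sum_\ell c_\ell\big|\sum_{j<\ell}e^{ij\theta}\big|^2\ge0$.

2. We have $\frac1{2\pi}\int_0^{2\pi}K_w(\theta)(1-\cos\theta)\,d\theta=1-T_1=w_0$. If $K_w\ge0$, this integral is positive, because $K_w$ is continuous with mean 1.

3. With $b$ as in Lemma 1, Cauchy–Schwarz gives
$$1+2\,\mathbb ED=K_w(0)=\Big(\sum_jb_j\Big)^2\le k\sum_jb_j^2=k.$$
Equality forces all $b_j$ to be equal. Then $T_j=1-j/k$, so $w$ is uniform. ∎

## Appendix B: Monotone Weights Give Global Bounds

*Proof of Theorem 2.* Let $\tilde s_{t+1}=s_t+\overline{\pi_t(p_t)}$ for TE, and $\tilde s_{t+1}=s_t+\pi_t(p_t^{D_t})$ for RDE. In both cases $|s_{t+1}-\tilde s_{t+1}|\le\epsilon$.

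Under delta control, $\overline{F_t(p_t)}=\bar p_t+\overline{\pi_t(p_t)}$. Hence
$$\mathbb E\Big[\big|\tilde s_{t+1}-\overline{F_t(p_t)}\big|^2\,\Big|\,p_t\Big]=|p_t^0-\bar p_t|^2+\iota\operatorname{Var}(\pi_t(p_t)),\tag{6}$$
where $\iota=0$ for TE and $\iota=1$ for RDE.

By (4), both $R$ and $\operatorname{Var}$ are nonnegative combinations of squared pairwise distances, and $R\ge\operatorname{Var}$. Apply Assumption 2 (for TE) or Assumption 4 (for RDE) to each pair. For $S\in\{R,\operatorname{Var}\}$ this gives
$$\iota\operatorname{Var}(\pi_t(p))+S(F_t(p))\le\rho^2S(p).\tag{7}$$
Equations (6) and (7) with $S=R$ imply (5). Lemma 2 with $g=1/k$ proves the first bound.

For the tapered weights, set
$$V_t=\sum_dw_d|s_t-p_t^d|^2=|p_t^0-\bar p_t|^2+\operatorname{Var}(p_t),$$
$$U_t=\sum_dw_d|s_{t+1}-F_t(p_t^d)|^2=\big|s_{t+1}-\overline{F_t(p_t)}\big|^2+\operatorname{Var}(F_t(p_t)).$$
Equations (6) and (7) with $S=\operatorname{Var}$, together with Minkowski's inequality, give $(\mathbb EU_t)^{1/2}\le(\mathbb EV_t)^{1/2}+\epsilon$. Since $w_{d+1}\le(1-1/k)w_d$, we also have $V_{t+1}\le(1-1/k)U_t$. Starting from $V_0=0$, induction yields $(\mathbb EU_t)^{1/2}\le2k\epsilon$.

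Next, $|F_t(p_t^d)-s_{t+1}^*|\le\rho^{d+1}|y_{t-d}|$. Averaging the triangle inequality over $d$ gives
$$|y_{t+1}|\le U_t^{1/2}+\sum_dw_d\rho^{d+1}|y_{t-d}|.$$
The tapered weights have $\sum_dw_d(d+1)=(k+2)/3$. So (1) implies
$$1-\sum_dw_d\rho^{d+1}\ge\frac{k}{3(k+\tau)}.$$
Taking $L^2$ norms and inducting on $t$ gives $(\mathbb E|y_t|^2)^{1/2}\le6(k+\tau)\epsilon$. ∎

## Appendix C: Uniform Ensembles with Error Measured on the Demonstration

### C.1 Upper Bound

*Proof of Theorem 3.* For $0\le d\le k$, let $\Delta_{u,d}=\hat s_{u,d}(s_u)-\hat s_{u,d}(s_u^*)$, with $\Delta_{u,d}=0$ for $u\le0$. Then $\Delta_{u,0}=y_u$, and $|\Delta_{u,d}|\le L_d|y_u|$ for $d\ge1$. Each proposal can be written as
$$a_t^d=a_t^*+e_{t,d}+\Delta_{t-d,d+1}-\Delta_{t-d,d}.\tag{8}$$
Let $\nu_t=a_t-\frac1k\sum_da_t^d$. This is zero for TE and a martingale difference sequence for RDE.

Put $h_t=\frac1k\sum_{d=1}^{k-1}\Delta_{t-d,d}$. Then
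$$\frac1k\sum_{d<k}\Delta_{t-d,d+1}=h_{t+1}+\frac1k\Delta_{t+1-k,k},\qquad \frac1k\sum_{d<k}\Delta_{t-d,d}=h_t+\frac1ky_t.$$
Averaging (8) over $d$ and using $y_{t+1}=y_t+a_t-a_t^*$, we find
$$y_{t+1}-h_{t+1}=\Big(1-\frac1k\Big)(y_t-h_t)+\frac1k(\Delta_{t+1-k,k}-h_t)+\bar e_t+\nu_t.$$
Since $y_0=h_0=0$, it follows that
$$y_t=h_t+\sum_{u=0}^{t-1}\Big(1-\frac1k\Big)^{t-1-u}\Big[\frac1k(\Delta_{u+1-k,k}-h_u)+\bar e_u+\nu_u\Big].\tag{9}$$

The geometric filter in (9) has $\ell^1$ norm $k$ and $\ell^2$ norm $k/\sqrt{2k-1}$. Also $\|h\|\le\frac1k\sum_{d=1}^{k-1}L_d\|y\|$. By Young's convolution inequality, the terms involving $h$ and $\Delta$ contribute at most $\kappa\|y\|$ to $\|y\|$, and $\bar e$ contributes at most $k\epsilon_{\rm ens}$. Rearranging proves the bound for TE.

For RDE, the conditional second moment of $\nu_t$ is the variance of (8) over a uniform $d$. By Assumption 5, $\sum_{d<k}|\Delta_{u,d+1}-\Delta_{u,d}|^2\le\Lambda^2|y_u|^2$. Minkowski's inequality then gives
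$$\Big(\frac1H\sum_{t<H}\mathbb E|\nu_t|^2\Big)^{1/2}\le\epsilon_{\rm dis}+\frac{\Lambda}{\sqrt k}\|y\|.$$
The $\nu_t$ are orthogonal, so their contribution through (9) is at most $k/\sqrt{2k-1}$ times this quantity. Since $k/\sqrt{2k-1}\le\sqrt k$, we obtain
$$\|y\|\le\kappa'\|y\|+k\epsilon_{\rm ens}+\sqrt k\,\epsilon_{\rm dis}.$$
The norm $\|y\|$ is finite, so we may rearrange. ∎

### C.2 The Threshold for Randomized Delays

*Proof of Proposition 4.* Choose $\alpha>0$ with $\alpha^2+(1+\alpha)^2=\Lambda^2$. Let $s_t^*=0$ and $\hat a_{u,d}(s)=G_ds+\epsilon$, where $G_0=\alpha$, $G_1=-1-\alpha$ and $G_d=0$ for $d\ge2$. Then $L_1=1+\alpha\le\Lambda$ and $L_d=0$ for $d\ge2$, so $\kappa\le2\Lambda/k$. Under RDE,
$$y_{t+1}=y_t+\tfrac1k(G_0y_t+G_1y_{t-1})+\epsilon+\nu_t.$$

Let $\phi$ solve this recursion when the input $\epsilon+\nu_t$ is replaced by a unit impulse at time 0, with $\phi_t=0$ for $t\le0$. For $\kappa<1$, Theorem 3 shows that $\phi$ is square summable. In (9) for $\phi$, the impulse contributes $(1-1/k)^{t-1}$, and the other terms have $\ell^2$ norm at most $\kappa\|\phi\|_{\ell^2}$. Hence
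$$\|\phi\|_{\ell^2}^2\ge\frac{k^2}{(2k-1)(1+\kappa)^2}.$$

Let $\Psi(x,x')$ be the variance of a uniform draw from the $k$ numbers $G_0x,G_1x',0,\dots,0$. This is a quadratic form, and
$$\Psi(x,x')\ge\frac{k-2}{k^2}\big(G_0^2x^2+G_1^2x'^2\big).$$
Put $\sigma_t=\mathbb E\nu_t^2=\mathbb E\Psi(y_t,y_{t-1})$ and $\gamma_j=\Psi(\phi_j,\phi_{j-1})$. We have $y_t=\mathbb Ey_t+\sum_{u\ge0}\phi_{t-u}\nu_u$, where the $\nu_u$ are orthogonal and centered. Therefore
$$\sigma_t\ge\sum_{u<t}\gamma_{t-u}\sigma_u,\qquad \sum_j\gamma_j\ge\frac{(k-2)\Lambda^2}{(2k-1)(1+\kappa)^2}.$$
The last expression tends to $\Lambda^2/2>1$. So for large $k$ there is $x\in(0,1)$ with $\sum_j\gamma_jx^j>1$.

The sum $S=\sum_t\sigma_tx^t$ is positive, because $\sigma_1=\Psi(\epsilon,0)>0$. It also satisfies $S\ge S\sum_j\gamma_jx^j$. Hence $S=\infty$, and $\limsup_t\sigma_t^{1/t}\ge1/x>1$. The claim follows from $\sigma_t\le\Lambda^2(\mathbb Ey_t^2+\mathbb Ey_{t-1}^2)$. ∎

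### C.3 A Stable Ensemble of Unstable Members

*Proof of Theorem 5.* Let $s_t^*=a_t^*=0$ and $\eta=1/(20\sqrt k)$. Take
$$\hat a_{u,d}(s)=G_ds+\frac{\epsilon}{\sqrt2}(1,1),$$
where
$$G_0=\operatorname{diag}(-1,\eta),\qquad G_1=\operatorname{diag}(\eta,-1),\qquad G_d=(-1)^d\operatorname{diag}(-\eta,\eta)\quad(d\ge2).$$
Part 1 is immediate.

*Single delays.* Each $G_d$ has a diagonal entry $+\eta$. Under delay $d$, the corresponding coordinate obeys
$$x_{t+1}=x_t+\eta x_{t-d}+\epsilon/\sqrt2,\qquad x_t=0\ \ (t\le0).$$
This sequence is nondecreasing, and $x_1=\epsilon/\sqrt2$. Each of the $k$ increments between times $t+k$ and $t+2k$ is at least $\eta x_t$. Hence $x_{t+2k}\ge(1+k\eta)x_t$, which proves part 2.

*Ensembles.* For $d=1,2,3,4,\dots$, the two diagonal entries of $I+\sum_{j<d}G_j$ run through
$$0,\ \eta,\ 0,\ \eta,\ \dots\qquad\text{and}\qquad1+\eta,\ \eta,\ 2\eta,\ \eta,\ \dots$$
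So Assumption 5 holds with $L_1=1+\eta$, with $L_d=2\eta$ for $d\ge2$, and with $\Lambda^2=1+(k-1)\eta^2\le1.0025$. For $k\ge20$,
$$\kappa\le6\eta+\frac2k\le0.17,\qquad\Lambda\sqrt{\frac k{2k-1}}\le0.72.$$
Since $\epsilon_{\rm ens}=\epsilon$ and $\epsilon_{\rm dis}=0$, Theorem 3 gives $\|y\|\le k\epsilon/0.11\le10k\epsilon$ for both ensembles.

*Chunking.* At chunk boundaries, $|y_{(i+1)k}|\le2\eta|y_{ik}|+k\epsilon$, so $|y_{ik}|\le k\epsilon/(1-2\eta)$. Within a chunk, $|y_{ik+j}|\le(1+\eta)|y_{ik}|+k\epsilon\le3k\epsilon$. This completes part 3. ∎
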